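\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathscr{D}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\LR}{\mathcal{R}}
\newcommand{\tr}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\logit}{\operatorname{logit}}

\title{A Marshall-Type Inequality for the Bernstein Likelihood,\\
with Efficiency and Wilks' Theorem at All Large Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood estimate in the Bernstein polynomial model of degree $m$ on $[0,1]$ is shown to be nearly a minimum distance estimate. The distance is the largest difference between the square roots of the probabilities of an interval. For every data set of size $n\ge3$ and every $m$, the distance from the fit to the empirical distribution is at most $C(\log n)^c$ times the smallest one in the model, with absolute constants. The inequality has a local form, and it carries over to univariate normal location mixtures. For a random sample from a density bounded away from zero and infinity, the fitted and the empirical distribution functions differ with high probability by at most $e_m+n^{-1/2}m^{-1/4}+n^{-1}$, up to a power of $\log n$, for all $m$ at once. Here $e_m$ is the Kolmogorov distance from the true distribution to the model. If $\sqrt n\,e_m$ and $1/m$ are smaller than suitable negative powers of $\log n$, the fitted distribution function is therefore efficient, and the likelihood ratio for nondegenerate estimating functions of bounded variation is asymptotically the empirical likelihood ratio. No upper bound on the degree is needed. For nondegenerate, twice continuously differentiable estimating functions, Wilks' theorem holds for every distribution on $[0,1]$ if and only if $m/\sqrt n\to\infty$.

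\medskip
\noindent\textbf{Keywords:} Bernstein polynomials; Beta mixture; Efficiency; Empirical likelihood; Kiefer--Wolfowitz theorem; Marshall's lemma; Maximum likelihood; Robustness.

\noindent{\em AMS subject classifications.} Primary 62G05, 62G07, 62G20
\end{abstract}

\section{Introduction}

Suppose that observations $x_1,\ldots,x_n$ come from an unknown distribution on $[0,1]$ with cumulative distribution function (cdf) $F$. The empirical cdf $F_n$ estimates $F$ efficiently, and the empirical likelihood (Owen, 1988, 1990) gives chi-square confidence regions for its parameters. Both use discrete distributions. Guan (2016) proposed to maximize the likelihood instead over the mixtures of beta$(i+1,m-i+1)$, $i=0,\ldots,m$. The aim was a single smooth fit from which the density, the cdf and the parameters could all be obtained. He raised the problems of finding the properties of the plug-in estimates and of constructing confidence intervals.

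The older Bernstein estimates (Vitale, 1975; Babu et al., 2002; Leblanc, 2012) are linear in $F_n$, so their errors can be computed directly. The maximum likelihood estimate has no closed form. Entropy methods give its rate in Hellinger distance (Ghosal, 2001), but such a rate does not by itself give root-$n$ inference. Guan (2016, Remark 1) stated asymptotic normality of the fitted cdf for smooth positive densities and a restricted range of degrees. That argument sets the score equal to zero, which is not justified when some fitted weights vanish, and it is not used here. The general theory of sieves (Shen, 1997; Shen and Shi, 2005) needs a sufficiently fast rate for the density estimate, and so an upper bound on $m$. Nickl (2007) proved Donsker theorems for maximum likelihood over Sobolev balls when the true density is an internal point.

A different kind of theory exists for monotone densities. The lemma of Marshall (1970) says that, for any data, the Grenander cdf is at least as close as $F_n$ to every concave cdf. Kiefer and Wolfowitz (1976) showed under strict concavity and smoothness that it is within $o(n^{-1/2})$ of $F_n$. There are versions for convex and log-concave densities (D\"umbgen et al., 2007; Balabdaoui and Wellner, 2007; D\"umbgen and Rufibach, 2009; Kim et al., 2018). They rest on characterizations of the estimates in terms of $F_n$ and its integrals, which have no direct counterpart for mixtures of smooth components.

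In this paper we obtain such a theory for the Bernstein model. The main result is a deterministic inequality, valid for all data and all degrees, with a power of $\log n$ in place of Marshall's constant one. It shows that maximum likelihood fits the data nearly as well as the model allows, near every point at once. For densities bounded away from zero and infinity, the fitted cdf is then efficient, up to logarithmic factors in the conditions, exactly when the model approximates $F$ to order $o(n^{-1/2})$. Under the same sufficient conditions the Bernstein likelihood ratio is asymptotically the empirical likelihood ratio. Raising the degree, even far beyond $n$, destroys neither property.

Several ideas in the proof are borrowed. Bounded transforms of the likelihood ratio in convex models were used by van de Geer (1996), and Baraud and Birg\'e (2018) proved that maximum likelihood in such models is robust in the global Hellinger distance. Jiang and Zhang (2009) bounded differences of posterior means in normal mixtures by the Hellinger distance up to logarithms; Step 2 of our main proof is a local estimate of this kind. Piecewise polynomial approximation was combined with distances over intervals by Chan et al. (2014). Testing an optimality condition against a slowly varying cut-off is Caccioppoli's device from elliptic equations. The work closest to our local inequality is the recent preprint arXiv:2612.29396, which studies the local error of the nonparametric maximum likelihood estimate for samples from a mixture.

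The rest of the paper runs as follows. Section \ref{s:method} defines the estimates and the distances. The finite-sample inequalities are stated in Section \ref{s:finite}. Section \ref{s:asy} contains the efficiency and likelihood ratio theorems and the results on their sharpness. Three examples are discussed in Section \ref{s:ex}. All proofs are in the Appendix.

\section{Methodology}\label{s:method}

\subsection{Bernstein Polynomial Model}
For $m\ge1$ let $\beta_{mi}(x)=(m+1)\binom mi x^i(1-x)^{m-i}$ and
\[
\C_m=\Big\{\sum_{i=0}^m p_i\beta_{mi}:p_i\ge0\Big\},\qquad
\D_m=\Big\{g\in\C_m:\int_0^1g=1\Big\}.
\]
The models are nested, $\D_m\subset\D_{m+1}$ (Guan, 2016, Theorem 2.1). We write $P_g$ for the measure with density $g$, and $F_g$ for its distribution function. The resolution of the model at $t$ is
\[
\Delta_m(t)=\sqrt{t(1-t)/m}+1/m .
\]
Throughout, $n\ge3$ and $L=\log n$. Define the windows
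\[
B(t,r)=\{x\in[0,1]:|x-t|\le r\Delta_m(t)\},\qquad
V_m(t)=B(t,L^{10}),\qquad W_m(t)=B(t,2L^{24}).
\]

\subsection{The Bernstein Likelihood and Likelihood Ratio}
Let $P_n$ be the empirical measure of $x_1,\ldots,x_n\in[0,1]$ and $\ell(g)=\sum_j\log g(x_j)$. A maximum Bernstein likelihood estimate $\hat f_m$ is any maximizer of $\ell$ over $\D_m$. Its measure and cdf are $\hat P_m$ and $\hat F_m$. Our results hold for every maximizer.

Let a parameter be defined by $\int\Psi(x,\theta)\,dF(x)=0$, with $\Psi$ taking values in $\mathbb R^k$. Fix a hypothesized value of $\theta$ and drop it from the notation. The Bernstein and the empirical likelihood ratio statistics are
\begin{align*}
\LR_m&=2\ell(\hat f_m)-2\sup\Big\{\ell(g):g\in\D_m,\ \int\Psi g=0\Big\},\\
\LR_E&=-2\sup\Big\{\sum_j\log(n\pi_j):\pi_j\ge0,\ \sum_j\pi_j=1,\ \sum_j\pi_j\Psi(x_j)=0\Big\}.
\end{align*}

\subsection{A Distance Based on Intervals}
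For finite measures $P,Q$ and an interval $A$, put
\[
d_A(P,Q)=\sup_{I\subset A}\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|,
\]
where $I$ ranges over all intervals, including single points. We write $d$ when $I$ is unrestricted. This is a variance-stabilized Kuiper distance. It satisfies the triangle inequality and $d_A^2(P_f,P_g)\le\int_A(\sqrt f-\sqrt g)^2$. The Kolmogorov distance between probability measures is at most $2d$. For a random sample from any $P$, the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) give an absolute $C$ such that
\begin{equation}\label{vc}
d(P_n,P)\le C\sqrt{L/n}\quad\text{with probability at least }1-n^{-2}.
\end{equation}
We use two measures of approximation error, both nonincreasing in $m$:
\[
e_m(F)=\min_{g\in\D_m}\|F_g-F\|_\infty,\qquad
h_m(f)=\min_{g\in\D_m}\|\sqrt g-\sqrt f\|_\infty .
\]

\section{Finite-Sample Inequalities}\label{s:finite}

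In this section the data are arbitrary points of $[0,1]$.

\begin{theorem}\label{t:main}
There are absolute constants $C,c$ such that the following hold for all data and all $m\ge1$.
\begin{itemize}
\item[(i)] For every $t\in[0,1]$ and every $g\in\C_m$ with $\int g\le n$,
\[
\int_{V_m(t)}\Big(\sqrt{\hat f_m}-\sqrt g\Big)^2\le CL^c\big\{d^2_{W_m(t)}(P_g,P_n)+n^{-8}\big\}.
\]
\item[(ii)] $\displaystyle d(\hat P_m,P_n)\le CL^c\inf_{g\in\D_m}d(P_g,P_n)$.
\item[(iii)] If $F$ is any cdf with a density between $\gamma$ and $1/\gamma$ on $[0,1]$, $\gamma>0$, then
\[
\|\hat F_m-F\|_\infty\le C_\gamma L^c\big\{\|F_n-F\|_\infty+e_m(F)\big\},
\]
where $C_\gamma$ depends only on $\gamma$.
\end{itemize}
\end{theorem}

\begin{remark}
When $e_m(F)=0$, part (iii) is Marshall's inequality with a logarithmic factor. Since no sampling assumption is made, the theorem applies to dependent, rounded or contaminated data. Replacing any $k$ observations by arbitrary values adds at most $C_\gamma L^ck/n$ to the bound in (iii). The bound in (i) does not depend on the positions of the observations outside $W_m(t)$.
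\end{remark}

Because the constants are free of $m$, we may let $m\to\infty$ and magnify a neighborhood of $1/2$.

\begin{corollary}\label{c:normal}
Let $\mathscr G$ be the class of all location mixtures of a univariate normal distribution with given variance. For any $n\ge3$ real data points, the maximum likelihood estimate $\hat P$ over $\mathscr G$ satisfies
$d(\hat P,P_n)\le CL^c\inf_{G\in\mathscr G}d(G,P_n)$, with the constants of Theorem \ref{t:main}.
\end{corollary}

By (\ref{vc}), the cdf of a fitted normal mixture therefore converges at the rate $n^{-1/2}$, up to logarithms, uniformly over all mixing distributions.

For smooth functionals there is an inequality without logarithms. It is a beta analogue of the classical moment relations for fitted normal mixtures (see Lindsay, 1995).

\begin{theorem}\label{t:smooth}
For all data, all $m\ge1$ and all $\psi\in C^2[0,1]$,
\[
\Big|\int\psi\,d\hat F_m-\frac1n\sum_{j=1}^n\psi(x_j)\Big|\le\frac{\|\psi'\|_\infty+\|\psi''\|_\infty/4}{m}.
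\]
In particular, the fitted mean is within $1/m$ of the sample mean.
\end{theorem}

\section{Asymptotic Results}\label{s:asy}

Now let the data be a random sample from $P$, with cdf $F$. Consider two conditions, each with its own bias term.
\begin{itemize}
\item[(A)] $P$ has a density with $\gamma\le f\le1/\gamma$ for some $\gamma>0$. Put $\varepsilon_m=e_m(F)$.
\item[(B)] $P$ has a density with $f\le1/\gamma$ for some $\gamma>0$. Put $\varepsilon_m=m^{-1/2}h_m(f)$.
\end{itemize}

\begin{theorem}\label{t:kw}
Assume (A) or (B). With probability at least $1-n^{-2}$, simultaneously for all $m\ge1$,
\begin{equation}\label{kw}
\|\hat F_m-F_n\|_\infty\le C_\gamma L^c\big(\varepsilon_m+n^{-1/2}m^{-1/4}+n^{-1}\big),
\end{equation}
where $c$ is a sufficiently large absolute constant. If a sequence $m_n$ satisfies
\begin{equation}\label{cond}
L^c\big(\sqrt n\,\varepsilon_{m_n}+m_n^{-1/4}\big)\to0,
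\end{equation}
then $\sup_{m\ge m_n}\sqrt n\,\|\hat F_m-F_n\|_\infty\to0$ almost surely. Hence, for any data-dependent degree $\hat m\ge m_n$, the process $\sqrt n(\hat F_{\hat m}-F)$ converges weakly in $C[0,1]$ to the $F$-Brownian bridge.
\end{theorem}

\begin{theorem}\label{t:wilks}
Suppose that $\int\Psi\,dP=0$ and that $\int\Psi\Psi^\tr dP$ is nonsingular. Assume one of the following.
\begin{itemize}
\item[(i)] $P$ is any distribution on $[0,1]$, $\Psi$ is twice continuously differentiable on $[0,1]$, and $m_n/\sqrt n\to\infty$.
\item[(ii)] Condition (A) or (B) holds together with (\ref{cond}), and $\Psi$ has bounded variation.
\end{itemize}
Then $\sup_{m\ge m_n}|\LR_m-\LR_E|\to0$ in probability. Hence $\LR_{\hat m}$ converges in distribution to $\chi^2_k$ for any data-dependent $\hat m\ge m_n$.
\end{theorem}

\begin{remark}
The parameter values for which $\LR_{\hat m}$ is below a chi-square quantile thus form an asymptotically exact confidence region. Case (i) includes moments, and case (ii) also includes probabilities of intervals and quantiles. The degree may be selected by the change-point method of Guan (2016) or in any other way, provided that the search starts at $m_n$.
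\end{remark}

The next theorem shows how far the conditions are necessary.

\begin{theorem}\label{t:sharp}
Let $m_n$ be a deterministic sequence of degrees.
\begin{itemize}
\item[(i)] If $m_n/\sqrt n\not\to\infty$, then $\LR_{m_n}$ does not converge in distribution to $\chi_1^2$ when $P$ is Bernoulli$(1/3)$ and $\Psi(x)=x-1/3$.
\item[(ii)] If $F$ is continuous and $\sqrt n(\hat F_{m_n}-F)$ converges weakly to the $F$-Brownian bridge, then $\sqrt n\,e_{m_n}(F)\to0$.
\item[(iii)] Under (A), $\|\hat F_{m_n}-F_n\|_\infty\ge L^{-4}(n^{-1/2}m_n^{-1/4}+n^{-1})$ with probability tending to one.
\item[(iv)] If $f(x)$ is proportional to $1+(x-1/2)_+^\alpha$, $\alpha>0$, then $e_m(F)\ge c_\alpha(m\log^4m)^{-(\alpha+1)/2}$ for some $c_\alpha>0$ and all large $m$.
\end{itemize}
\end{theorem}

\section{Examples}\label{s:ex}

\subsection{Smooth Positive Densities}
Let $H^\alpha$ consist of the functions on $[0,1]$ whose derivative of order $r=\lceil\alpha\rceil-1$ is H\"older continuous with exponent $\alpha-r$. Lorentz (1963) proved that for every positive $f\in H^\alpha$ there are $g_m\in\C_m$ with
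\begin{equation}\label{lorentz}
|f(x)-g_m(x)|\le C_f\,\Delta_m(x)^\alpha,\qquad0\le x\le1 .
\end{equation}
If $f$ is a density, normalizing $g_m$ gives $h_m(f)=O(m^{-\alpha/2})$. So (\ref{cond}) holds with $m_n\ge n^{1/(\alpha+1)}L^{2c+1}$. By parts (ii) and (iv) of Theorem \ref{t:sharp}, the exponent $1/(\alpha+1)$ cannot be lowered in Theorem \ref{t:kw}.

\subsection{Densities That Vanish or Are Not Smooth}
Condition (B) allows zeros. If $f$ belongs to some $\D_{m_0}$, as does the beta$(5,7)$ density in the simulations of Guan (2016), then (\ref{cond}) holds with $m_n\ge L^{4c+1}$. For an arbitrary bounded density $h_m(f)$ is bounded, and $m_n\ge nL^{2c+1}$ suffices.

\subsection{Pointwise Estimation and the True Null Rate}
Guan (2016) estimated the proportion of true null hypotheses by fitting the model to $p$-values and taking $\hat f_m(1)$. The density of $p$-values is often unbounded at zero. The local inequality shows that this does no harm at the other end.

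\begin{corollary}\label{c:point}
Suppose that on a relatively open set $U\subset[0,1]$ the distribution $P$ has a density $f$ which extends to a positive member of $H^\alpha$. Outside $U$ it is arbitrary. With probability at least $1-n^{-2}$, for all $m$ and $t$ such that $W_m(t)\subset U$ and $n\Delta_m(t)\ge1$,
\[
|\hat f_m(t)-f(t)|\le C'L^{c'}\big[\Delta_m(t)^\alpha+\{n\Delta_m(t)\}^{-1/2}\big],
\]
where $c'$ depends only on $\alpha$, and $C'$ only on $\alpha$ and the extension.
\end{corollary}

Up to logarithms, this gives the minimax rate $n^{-\alpha/(2\alpha+1)}$ at $t=1$ when $m\asymp n^{1/(2\alpha+1)}$, and at interior points when $m\asymp n^{2/(2\alpha+1)}$. For a positive density in $H^\alpha$, the latter degree satisfies (\ref{cond}) for every $\alpha>0$. One fit then gives a nearly rate-optimal density and an efficient cdf, in the spirit of the plug-in property of Bickel and Ritov (2003).

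\section{Concluding Remarks}
Under the conditions above, first-order inference on the cdf and its parameters requires only that the degree be large enough. In this sense the Bernstein likelihood is a smooth version of the empirical likelihood.

The powers of $\log n$ in our proofs are large and have not been optimized, so Theorem \ref{t:main} is not a numerical guide at ordinary sample sizes. We do not know whether some growing factor is necessary in it. We have not treated multivariate data, nor the second-order gain of $\hat F_m$ over $F_n$ suggested by the simulations of Guan (2016).

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item arXiv:2612.29396 (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. Preprint.
\item Babu, G. J., Canty, A. J. and Chaubey, Y. P. (2002). Application of Bernstein polynomials for smooth estimation of a distribution and density function. {\em J. Statist. Plann. Inference} 105.
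\item Balabdaoui, F. and Wellner, J. A. (2007). A Kiefer--Wolfowitz theorem for convex densities. {\em IMS Lecture Notes Monogr. Ser.} 55.
\item Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory and applications. {\em Ann. Statist.} 46.
\item Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. {\em Ann. Statist.} 31.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\em ESAIM Probab. Stat.} 9.
\item Chan, S.-O., Diakonikolas, I., Servedio, R. A. and Sun, X. (2014). Efficient density estimation via piecewise polynomial approximation. {\em Proc. 46th ACM STOC}.
\item D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. {\em Bernoulli} 15.
\item D\"umbgen, L., Rufibach, K. and Wellner, J. A. (2007). Marshall's lemma for convex density estimation. {\em IMS Lecture Notes Monogr. Ser.} 55.
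\item Ghosal, S. (2001). Convergence rates for density estimation with Bernstein polynomials. {\em Ann. Statist.} 29.
\item Guan, Z. (2016). Efficient and robust density estimation using Bernstein type polynomials. {\em J. Nonparametr. Stat.} 28. Numbering follows arXiv:1404.7084.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\em Ann. Statist.} 37.
\item Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. {\em Z. Wahrsch. Verw. Gebiete} 34.
\item Kim, A. K. H., Guntuboyina, A. and Samworth, R. J. (2018). Adaptation in log-concave density estimation. {\em Ann. Statist.} 46.
\item Leblanc, A. (2012). On estimating distribution functions using Bernstein polynomials. {\em Ann. Inst. Statist. Math.} 64.
\item Lindsay, B. G. (1995). {\em Mixture Models: Theory, Geometry and Applications}. IMS.
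\item Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. {\em Canad. J. Statist.} 21.
\item Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. {\em Math. Ann.} 151.
\item Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In {\em Nonparametric Techniques in Statistical Inference}. Cambridge Univ. Press.
\item Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. {\em Probab. Theory Related Fields} 138.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. {\em Biometrika} 75.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions. {\em Ann. Statist.} 18.
\item Shen, X. (1997). On methods of sieves and penalization. {\em Ann. Statist.} 25.
\item Shen, X. and Shi, J. (2005). Sieve likelihood ratio inference on general parameter space. {\em Sci. China Ser. A} 48.
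\item Timan, A. F. (1963). {\em Theory of Approximation of Functions of a Real Variable}. Pergamon.
\item van de Geer, S. (1996). Rates of convergence for the maximum likelihood estimator in mixture models. {\em J. Nonparametr. Stat.} 6.
\item Vitale, R. A. (1975). A Bernstein polynomial approach to density function estimation. In {\em Statistical Inference and Related Topics} 2. Academic Press.
\end{list}}

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{theorem}{0}

\subsection{Preliminaries}
We drop the index $m$ from $\beta_{mi}$, $\Delta_m$, $V_m$ and $W_m$. Except in the proof of Theorem \ref{t:smooth}, we take $n$ large. Bounded $n$ is covered by enlarging the constants, since $d(P_g,P_n)\ge n^{-1/2}$ and $\|F_n-F\|_\infty\ge1/(2n)$ for continuous $F$.

The symbol $\Lambda$ denotes a factor of the form $CL^c$, and $\nu$ a quantity of absolute value at most $C\exp(-L^2/C)$. Both may change from line to line, and a fixed power of $n$ times $\nu$ is again a $\nu$. These bounds, and the $o(1)$ terms, are uniform in $m$, $t$, the data and the weight $w$ below. The constant $C$ may depend on $\gamma$ where $\gamma$ occurs.

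For a polynomial $p$ of degree $k$ on an interval $J$ we use the inequalities of Markov and Nikolskii,
\begin{equation}\label{poly}
\sup_J|p'|\le\frac{2k^2}{|J|}\sup_J|p|,\qquad
\sup_Jp^2\le\frac{(k+1)^2}{|J|}\int_Jp^2,\qquad
\sup_J|p|\le\frac{(k+1)^2}{|J|}\int_J|p|.
\end{equation}
If the positive and negative parts of a function $T$ have intervals as their upper level sets in $J$, for example if $T$ is monotone, then integration over the levels gives, for any signed measure $\sigma$,
\begin{equation}\label{mono}
\Big|\int_JT\,d\sigma\Big|\le2\sup_J|T|\,\sup_{I\subset J}|\sigma(I)|.
\end{equation}

For the likelihood ratio we need a weighted problem. Let $w$ be measurable with $1/2\le w\le2$, and let $\hat f^w=\sum p_i\beta_i$ be any maximizer of $\int\log g\,dP_n-\int gw$ over $\C_m$. The optimality conditions are
\begin{equation}\label{kkt}
\int\frac{\beta_i}{\hat f^w}\,dP_n\le w_i:=\int\beta_iw,\qquad\text{with equality if }p_i>0 .
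\end{equation}
They imply $\sum p_iw_i=1$ and $\sum p_i\le2$. Let $\hat P^w$ be the probability measure with density $\hat f^ww$, and $\hat F^w$ its cdf. For $w\equiv1$ the maximizers are exactly the estimates $\hat f_m$.

\begin{lemma}\label{l:kernel}
\begin{itemize}
\item[(a)] If $|x-t|=D\Delta(t)$, then $(2+D)^{-1}\le\Delta(x)/\Delta(t)\le1+\sqrt D$.
\item[(b)] Let $0<x<1$, $|\theta|\le1/\{m\Delta(x)\}$ and $\logit x'=\logit x+\theta$. Then
$\beta_i(x)e^{\theta(i-mx)}=Z\beta_i(x')$, where $Z\in[1,e]$ is free of $i$. The ratios $x'(1-x')/\{x(1-x)\}$ and $\Delta(x')/\Delta(x)$ lie in $[1/e,e]$.
\item[(c)] $\max_i\beta_i(x)\ge1/\{C\Delta(x)\}$ and $\beta_i(x)\le C\Delta(x)^{-1}\exp\{-|i/m-x|/\Delta(x)\}$.
\item[(d)] For $r\ge1$, each $\Delta(t)\beta_i$ is within $Ce^{-r^2}$ of a polynomial of degree at most $20r^2$ on $B(t,r)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $|\Delta(x)-\Delta(t)|^2\le|x-t|/m\le D\Delta(t)\min\{\Delta(x),\Delta(t)\}$. This gives the upper bound, and also $\Delta(t)\le\Delta(x)+\Delta(t)/2+D\Delta(x)/2$.

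(b) Here $Z=\mathrm Ee^{\theta(S-mx)}$ for a binomial$(m,x)$ variable $S$. As $|\theta|\le1$, we have $1\le Z\le\exp\{\theta^2mx(1-x)\}\le e$. The derivative of $\log\{x(1-x)\}$ with respect to $\logit x$ is $1-2x$, which gives the ratios.

(c) The largest binomial probability is of exact order $1/\{1+\sqrt{mx(1-x)}\}$. So $\max_i\beta_i(x)$ is of exact order $1/\Delta(x)$. Now apply (b) with $\theta=\pm1/\{m\Delta(x)\}$. The endpoints follow by continuity.

(d) Let $z$ be complex with $|z-t|\le\delta=2r\Delta(t)$, and put $A=|z|+|1-z|$. Clearly $A\le1+2\delta$. Adding $|z|\le\operatorname{Re}z+|z-t|^2/(2t)$ to its analogue for $1-z$ gives $A\le1+\delta^2/\{2t(1-t)\}$. Use the first bound if $t(1-t)\le1/m$ and the second otherwise. In both cases $m(A-1)\le8r^2$. Moreover $|\beta_i(z)|=A^m\beta_i(x^*)$, where $x^*=|z|/A$ satisfies $|x^*-t|\le\delta$. By (a) and (c), $\Delta(t)|\beta_i(z)|\le Cre^{8r^2}$. By Cauchy's estimates, the Taylor polynomial at $t$ of degree $\lfloor20r^2\rfloor$ has error at most $Cre^{8r^2}2^{-20r^2}$ on $B(t,r)$.
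\end{proof}

Fix $t$. For $x\notin B(t,L^4)$ put $\tau(x)=C\Delta(x)^{-1}e^{-\sqrt D/3}$, where $D=|x-t|/\Delta(t)$. By (a) and (c),
\begin{equation}\label{tail}
\beta_i(x)\le\tau(x)\quad\text{whenever }|i/m-x|\ge|x-t|/2 .
\end{equation}
By (\ref{kkt}) and (c), $\hat f^w(x_j)\ge1/\{Cn\Delta(x_j)\}$ for every $j$. This and (a) give
\begin{equation}\label{tail2}
\int_{B(t,L^4)^c}\tau\,dx=\nu,\qquad\int_{B(t,L^4)^c}\frac{\tau}{\hat f^w}\,dP_n=\nu .
\end{equation}

The next lemma says that errors in the cdf do not accumulate along the interval.

\begin{lemma}\label{l:flux}
$|\hat F^w(t)-F_n(t)|\le2\sup_{I\subset B(t,L^4)}|\hat P^w(I)-P_n(I)|+\nu$.
\end{lemma}

\begin{proof}
Let $\phi=\sum_{i\le mt}p_i\beta_i/\hat f^w$. It takes values in $[0,1]$ and is nonincreasing, because $\beta_j/\beta_i$ is increasing for $j>i$. By (\ref{kkt}), its integrals under $P_n$ and $\hat P^w$ both equal $\sum_{i\le mt}p_iw_i$. Hence
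\[
\hat F^w(t)-F_n(t)=\int(1_{[0,t]}-\phi)\,d(\hat P^w-P_n).
\]
The function $|1_{[0,t]}(x)-\phi(x)|\hat f^w(x)$ is a sum of terms $p_i\beta_i(x)$ in which $t$ lies between $i/m$ and $x$. By (\ref{tail}) and (\ref{tail2}), the integral outside $B(t,L^4)$ is $\nu$. Inside, apply (\ref{mono}).
\end{proof}

\subsection{The Local Inequality}

\begin{proposition}\label{p:local}
Fix $t$, and write $V=V(t)$, $W=W(t)$ and $\Delta=\Delta(t)$. Let $g\in\C_m$ with $\int g\le n$, let $G=P_{gw}$, and let $\rho\ge n^{-4}$. Suppose that either
\begin{itemize}
\item[(a)] $d_W(G,P_n)\le\rho$, or
\item[(b)] $\gamma\le g\le1/\gamma$ on $W$, and $|G(I)-P_n(I)|\le\rho\sqrt\Delta$ for all intervals $I\subset W$.
\end{itemize}
Then $\int_V\big(\sqrt{\hat f^w}-\sqrt g\big)^2dx\le\Lambda\rho^2$.
\end{proposition}

\begin{proof}
{\em Step 1: rescaling and the cut-off.} Put $R=L^{24}$, $N=\lceil L^2\rceil$ and $\eta=n^{-10}$, so that $W=B(t,2R)$. The functions $k_i=\Delta\beta_i$ are probability densities with respect to $d\mu=dx/\Delta$. Also $2/3\le\mu(W)\le4R$, and $k_i\le\Lambda$ on $W$.

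Let $b_i=1/\{(m+1)\Delta\}$ if $|i/m-t|\le4R\Delta$, and $b_i=0$ otherwise. Then $\sum b_i\le9R$. The sum $\sum b_ik_i(x)$ is the probability that a binomial proportion with mean $x$ is within $4R\Delta$ of $t$. On $W$ we have $\Delta(x)\le2\sqrt R\,\Delta$, so this probability is at least $1/2$ by Chebyshev's inequality. With $g=\sum p_i'\beta_i$, define
\[
f_1=\sum(p_i+\eta b_i)k_i,\qquad f_2=\sum(p_i'+\eta b_i)k_i,\qquad u=f_1+f_2,\qquad q=f_2-f_1 .
\]
Thus $\eta/2\le f_j\le\Lambda n$ on $W$, and $\int u\,d\mu\le2n$. The cut-off is
\[
\chi(x)=\eta+\Big\{1+\frac{(x-t)^2}{R^2\Delta^2}\Big\}^{-N}.
\]
It satisfies $\eta\le\chi\le2$, $\chi\ge1/2$ on $V$, and $\chi\le2\eta$ when $|x-t|\ge R\Delta$. Let $f_1^\chi$, $f_2^\chi$ and $q^\chi$ be obtained from $f_1$, $f_2$ and $q$ by multiplying the coefficient of each $k_i$ by $\chi(i/m)$. Put
\[
E^2=\int_W\frac{\chi q^2}{u}\,d\mu+n^{-8}.
\]
Since $(\sqrt{f_1}-\sqrt{f_2})^2\le q^2/u$ and the added components have mass at most $9R\eta$, it suffices to prove $E\le\Lambda\rho$.

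\medskip
{\em Step 2: cutting off the coefficients is almost the same as cutting off the function.} We claim that
\begin{equation}\label{comm}
a_j:=\frac{f_j^\chi}{f_j}=\{1+o(1)\}\chi\ \text{ on }W,\qquad
\int_W\frac{(q^\chi-\chi q)^2}{\chi u}\,d\mu=o(E^2).
\end{equation}
Fix $x\in W\cap(0,1)$ and put $y_i=(i/m-x)/\{N\Delta(x)\}$. By Lemma \ref{l:kernel}(a),(c),
\begin{equation}\label{far}
k_i(x)e^{|y_i|}\le\nu\quad\text{if }|y_i|>1 .
\end{equation}
The two poles of $\chi$ are at distance at least $R\Delta$ from $x$, and $\{1-1/(4N)\}^{-2N}\le2$. So $|\chi(z)|\le2\chi(x)$ for complex $z$ with $|z-x|\le R\Delta/(4N)$. By Cauchy's estimates,
\begin{equation}\label{chi}
\chi\{x+N\Delta(x)y\}=\chi(x)\Big(1+\sum_{l\ge1}c_ly^l\Big),\qquad
|c_l|\le2\zeta^{l},\qquad\zeta=\frac{8N^2}{\sqrt R}\le CL^{-8}.
\end{equation}
Together with (\ref{far}) and $\chi f_j\ge\eta^2/2$, this proves the first claim in (\ref{comm}), at the endpoints by continuity.

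For the second claim, put $M_l=\sum_{|y_i|\le1}(p_i'-p_i)k_i(x)y_i^l$, so that $|M_l|\le\Lambda n$. By (\ref{far}) and (\ref{chi}),
\begin{equation}\label{moments}
q^\chi(x)-\chi(x)q(x)=\chi(x)\sum_{l=1}^Nc_lM_l+\nu .
\end{equation}
For $|s|\le1$ define $x_s$ by $\logit x_s=\logit x+s/v(x)$, where $v(x)=Nm\Delta(x)$. Lemma \ref{l:kernel}(b) gives $k_i(x)e^{sy_i}=Z_sk_i(x_s)$ with $1\le Z_s\le e$. Summing over $i$ and using (\ref{far}), we get
\[
p(s):=\sum_{l=0}^N\frac{M_ls^l}{l!}=Z_s\,q(x_s)+\nu,\qquad u(x_s)\le e\,u(x)+\nu\le3u(x).
\]
By (\ref{poly}), $|M_l|=|p^{(l)}(0)|\le N^{2l}(N+1)(\int_{-1}^1p^2)^{1/2}$ for $l\le N$. Since $N^3\zeta\le CL^{-2}$, it follows from (\ref{moments}) that
\[
|q^\chi(x)-\chi(x)q(x)|\le CL^{-2}\chi(x)\Big\{\int_{-1}^1q(x_s)^2\,ds\Big\}^{1/2}+\nu .
\]
Also $|x_s-x|\le e\,x(1-x)/v(x)\le\Delta(x)$, so $\chi(x)\le2\chi(x_s)$ by (\ref{chi}). With $\Phi=\chi q^2/u$, the integral in (\ref{comm}) is therefore at most
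\[
CL^{-4}\int_W\int_{-1}^1\Phi(x_s)\,ds\,d\mu(x)+\nu .
\]
Write $\xi=x_s$ and use $\logit x$ and $\logit\xi$ as variables. Then $ds\,dx=x(1-x)v(x)\,d(\logit\xi)\,d(\logit x)$. By Lemma \ref{l:kernel}(b), on the region of integration $x(1-x)v(x)\le e^2\xi(1-\xi)v(\xi)$ and $|\logit x-\logit\xi|\le e/v(\xi)$. Integrating first in $x$ bounds the double integral by $C\int_0^1\Phi\,d\mu$. Outside $W$ we have $\Phi\le2\eta u$, so $\int_0^1\Phi\,d\mu\le E^2$. This proves (\ref{comm}). In particular,
\begin{equation}\label{energy}
\int_W\frac{(\chi|q|+|q^\chi|)^2}{\chi u}\,d\mu\le CE^2 .
\end{equation}

\medskip
{\em Step 3: the optimality conditions.} Let $s_i=w_i-\int(k_i/f_1)\,dP_n$. As $f_1\ge\Delta\hat f^w$, (\ref{kkt}) gives $s_i\ge0$. Moreover
\[
\sum(p_i+\eta b_i)s_i=\int f_1w\,d\mu-1\le\Lambda\eta .
\]
Hence $\sum\chi(i/m)(p_i'-p_i)s_i\ge-\Lambda\eta$, that is,
\[
\int\frac{q^\chi}{f_1}\,dP_n\le\int q^\chi w\,d\mu+\Lambda\eta .
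\]
For $x\notin W$, each index $i$ satisfies either $\chi(i/m)\le2\eta$ or $|i/m-x|\ge|x-t|/2$. By (\ref{tail}) and (\ref{tail2}), both $\int_{W^c}(f_1^\chi/f_1)\,dP_n$ and $\int_{W^c}f_2^\chi w\,d\mu$ are at most $Cn\eta$. Since $-f_1^\chi\le q^\chi\le f_2^\chi$, we conclude that
\begin{equation}\label{kktloc}
\int_W\frac{q^\chi}{f_1}\,dP_n\le\int_Wq^\chi w\,d\mu+Cn\eta .
\end{equation}
On $W$ define $T=2a_2q/u+a_2-a_1$. From $q^\chi=a_2f_2-a_1f_1$ we get the identities
\[
\frac{q^\chi}{f_1}-T=\frac{a_2q^2}{f_1u},\qquad
Tf_2-q^\chi=\frac{a_2q^2}{u}+(a_2-a_1)q,\qquad
a_2-a_1=\frac{2q^\chi-(a_1+a_2)q}{u}.
\]
The third identity, (\ref{comm}) and the Cauchy--Schwarz inequality give $\int_W|a_2-a_1||q|\,d\mu=o(E^2)$, and also
\begin{equation}\label{Tbound}
|T|\le C\min\{1,(\chi|q|+|q^\chi|)/u\}.
\end{equation}
By the first identity we may replace $q^\chi/f_1$ by $T$ in (\ref{kktloc}). The measure $f_2w\,d\mu$ differs from $G$ by a mass of at most $\Lambda\eta$. So the second identity yields
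\[
\int_W\Big\{\frac{a_2q^2}{u}+(a_2-a_1)q\Big\}w\,d\mu\le X+Cn\eta,\qquad X:=\int_WT\,d(G-P_n).
\]
As $1/2\le w\le2$, it follows that
\begin{equation}\label{coer}
E^2\le3|X|+2n^{-8}.
\end{equation}

\medskip
{\em Step 4: the bound on $X$.} By Lemma \ref{l:kernel}(d), each of $f_1,f_2,f_1^\chi,f_2^\chi$ is within $\nu$ of a polynomial of degree at most $\Lambda$ on $W$. Since $f_j\ge\eta/2$, substituting these polynomials in $T$ gives a rational function $T^*=T+\nu$ of degree at most $\Lambda$, without poles in $W$. The ranges of $u$ and $\chi$ on $W$ meet only $O(L)$ dyadic scales. Thus $W$ can be split into at most $\Lambda$ intervals $J$ of positive length, on each of which $T^*$ is monotone and $u$ and $\chi$ vary by a factor of at most $3$. By (\ref{mono}),
\begin{equation}\label{X}
|X|\le2\sum_J\sup_J|T|\,\sup_{I\subset J}|G(I)-P_n(I)|+\nu .
\end{equation}

In case (a), $|G(I)-P_n(I)|\le2\rho\sqrt{G(J)}+\rho^2$ for $I\subset J$, and $G(J)\le2\int_Ju\,d\mu$. Apply the second inequality of (\ref{poly}) to the polynomials that approximate $q$ and $q^\chi$. With (\ref{Tbound}) and (\ref{energy}), this gives
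\[
G(J)\sup_JT^2\le\Lambda\int_J\frac{(\chi|q|+|q^\chi|)^2}{u}\,d\mu+\nu\le\Lambda E^2 .
\]
Hence $|X|\le\Lambda(\rho E+\rho^2)$.

In case (b), every point of $W$ lies in a subinterval of $\mu$-length $1/2$, on which $\chi$ varies by a factor of at most $2$. By the third inequality of (\ref{poly}), the Cauchy--Schwarz inequality and (\ref{energy}),
\[
\sup_W(\chi|q|+|q^\chi|)\le\Lambda E\Big(\int_W\chi u\,d\mu\Big)^{1/2}+\nu .
\]
From $u\le2f_2+|q|$ we get $u\le4f_2+q^2/u$, so $\int_W\chi u\,d\mu\le\Lambda(\Delta+E^2)$. As $u\ge\gamma\Delta$ on $W$, (\ref{Tbound}) gives
\[
\sup_W|T|\le\Lambda\min\{1,E/\sqrt\Delta+E^2/\Delta\}\le\Lambda E/\sqrt\Delta .
\]
Then (\ref{X}) gives $|X|\le\Lambda\rho E$. In both cases (\ref{coer}) implies $E\le\Lambda\rho$.
\end{proof}

By Lemma \ref{l:flux} and the Cauchy--Schwarz inequality, either hypothesis of the proposition implies
\begin{equation}\label{cdf}
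|\hat F^w(t)-F_n(t)|\le2\sup_{I\subset V}|G(I)-P_n(I)|+\Lambda\big\{\rho\sqrt{G(V)}+\rho^2\big\}.
\end{equation}

\begin{lemma}\label{l:kolm}
Let $P$ have a density in $[\gamma,1/\gamma]$, let $g\in\D_m$, $G=P_{gw}$ and $\epsilon\ge1/n$. If $|G(I)-P(I)|\le\epsilon$ and $|P_n(I)-P(I)|\le\epsilon$ for all intervals $I\subset W(t)$, then $|\hat F^w(t)-F_n(t)|\le\Lambda\epsilon$.
\end{lemma}

\begin{proof}
Suppose first that $\epsilon\le L^{-2c_1}\Delta$, where $\Delta=\Delta(t)$ and $c_1$ is a large absolute constant. Then $\Delta\ge1/n$ and $\int_Wg\le\Lambda\Delta$. By Lemma \ref{l:kernel}(d) and (\ref{poly}),
\[
|g(x)-g(x')|\le\Lambda|x-x'|/\Delta+\nu\quad\text{on }W,
\]
with $\Lambda$ free of $c_1$. Each $x\in W$ lies in an interval $I\subset W$ of length $L^{-c_1}\Delta$, and $\gamma/2\le G(I)/|I|\le2/\gamma$. For $c_1$ large it follows that $\gamma/5\le g\le5/\gamma$ on $W$. So hypothesis (b) holds with $\gamma/5$ and $\rho=2\epsilon/\sqrt\Delta$, and (\ref{cdf}) gives the claim.

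If $\epsilon>L^{-2c_1}\Delta$, then $G(V)\le\Lambda\epsilon$ and hypothesis (a) holds with $\rho^2=2\epsilon$. Again (\ref{cdf}) gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
Take $w\equiv1$. Part (i) is case (a) of Proposition \ref{p:local}. Part (iii) follows from Lemma \ref{l:kolm} with $\epsilon=2\|F_n-F\|_\infty+2e_m(F)$.

For (ii), fix $g\in\D_m$ and put $\rho=d(P_g,P_n)\ge n^{-1/2}$. By (i), $d_{V(t)}(\hat P_m,P_n)\le\Lambda\rho$ for all $t$. Hence
\begin{equation}\label{int}
|\hat P_m(I)-P_n(I)|\le\Lambda\big\{\rho\sqrt{P_n(I)}+\rho^2\big\}
\end{equation}
for every interval $I$ contained in some $V(t)$.

Now let $I$ be any interval, with endpoints $s<t$, and put $y_1=s+L^{10}\Delta(s)$ and $y_2=t-L^{10}\Delta(t)$. If $y_1\ge y_2$, then $I$ splits into a part of $V(s)$ and a part of $V(t)$. Otherwise there is a third part, $(y_1,y_2]$. By Lemma \ref{l:kernel}(a), $z\in B(y,L^4)$ implies $|y-z|\le L^4(2+L^4)\Delta(z)<L^{10}\Delta(z)$. So the windows $B(y_j,L^4)$ contain neither $s$ nor $t$, and they lie in $I$. By Lemma \ref{l:flux} and (\ref{int}), each $|\hat F_m(y_j)-F_n(y_j)|$ is bounded by the right side of (\ref{int}). Adding the parts, (\ref{int}) holds for all $I$.

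Finally, let $z=|\hat P_m(I)^{1/2}-P_n(I)^{1/2}|$. The left side of (\ref{int}) is at least $z\max\{z,P_n(I)^{1/2}\}$, and so $z\le\Lambda\rho$.\qed

\subsection{Proof of Corollary \ref{c:normal}}
We may take the variance to be one. Given data $z_j$, fit the Bernstein model of large degree $m$ to the points $1/2+z_j/(2\sqrt m)$ and transform back. The distance $d$ is invariant under this change of scale. By the local limit theorem, for each $z$,
\[
\sup_i\Big|\frac1{2\sqrt m}\beta_{mi}\Big(\frac12+\frac z{2\sqrt m}\Big)-\varphi(z-\theta_{mi})\Big|\to0,\qquad\theta_{mi}=\frac{2i-m}{\sqrt m},
\]
where $\varphi$ is the standard normal density. Every mixing distribution is a weak limit of distributions on the grids $\{\theta_{mi}\}$. So every $G\in\mathscr G$ is a limit of rescaled Bernstein mixtures, pointwise in density and, by Scheff\'e's theorem, in total variation.

Along a subsequence the fitted mixing distributions converge vaguely to a subprobability measure $H$, and the fitted densities converge pointwise to $\varphi*H$. The likelihood of $\varphi*H$ is at least that of every $G\in\mathscr G$. Therefore $H$ has mass one, since otherwise normalizing it would raise the likelihood. The maximum likelihood estimate over $\mathscr G$ is unique (Lindsay and Roeder, 1993), so $\varphi*H$ is the density of $\hat P$. The convergence again holds in total variation. As $d^2$ is bounded by the total variation distance, we may pass to the limit in Theorem \ref{t:main}(ii).\qed

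\subsection{Proof of Theorem \ref{t:smooth}}
We prove the weighted form
\begin{equation}\label{smoothw}
\Big|\int\psi\,d(\hat P^w-P_n)\Big|\le\frac\kappa m\big(\|\psi'\|_\infty+\|\psi''\|_\infty/4\big),\qquad\kappa=\frac{\sup w}{\inf w}.
\end{equation}
For $p_i>0$, let $\mathrm E_i$ and $\mathrm E_i'$ be expectations under the probability measures $\beta_i\,dP_n/(w_i\hat f^w)$ and $\beta_iw\,dx/w_i$. Their mixtures with weights $p_iw_i$ are $P_n$ and $\hat P^w$. So it is enough to bound $\mathrm E_i\psi-\mathrm E_i'\psi$.

Put $t=i/m$. For $i\ge1$ we have $\beta_i(x)/x=\beta_i(x)+\frac{m-i+1}{i}\beta_{i-1}(x)$, and there is a symmetric identity for $i\le m-1$. Hence (\ref{kkt}) gives
\[
\mathrm E_i\frac{t^2}{x}\le\mathrm E_i'\frac{t^2}{x},\qquad
\mathrm E_i\frac{(1-t)^2}{1-x}\le\mathrm E_i'\frac{(1-t)^2}{1-x},
\]
where a fraction with numerator zero is zero. Let
\[
\omega(x)=\frac{t^2}{x}+\frac{(1-t)^2}{1-x}-1=\frac{(x-t)^2}{x(1-x)} .
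\]
Direct integration gives $\int\omega\beta_i=1/m$. Therefore $\mathrm E_i\omega\le\mathrm E_i'\omega\le\kappa/m$. Since $x+t^2/x=2t+(x-t)^2/x$,
\[
\mathrm E_ix\ge2t-\mathrm E_i\frac{t^2}x\ge2t-\mathrm E_i'\frac{t^2}x=\mathrm E_i'x-\mathrm E_i'\frac{(x-t)^2}x\ge\mathrm E_i'x-\frac\kappa m .
\]
By symmetry, $|\mathrm E_ix-\mathrm E_i'x|\le\kappa/m$. Now expand $\psi$ to first order at $t$. The remainder is at most $\|\psi''\|_\infty\,\omega/8$ in absolute value, and (\ref{smoothw}) follows.\qed

\subsection{Proof of Theorem \ref{t:kw}}
We work on the event (\ref{vc}) and prove (\ref{kw}) for $\hat F^w$, simultaneously for all $w$ with $\|w-1\|_\infty\le L^2/\sqrt n$. The constant $c$ in (\ref{cond}) is the one obtained for this weighted form. Fix $m$ and $t$, and note that $P(W)\le\Lambda\Delta$ and $\Delta\le2m^{-1/2}$.

Under (A), let $g$ attain $e_m(F)$. For $I\subset W$,
\[
|P_n(I)-P(I)|\le\Lambda\big(\sqrt{\Delta/n}+1/n\big),\qquad
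|P_{gw}(I)-P(I)|\le2e_m+\frac{L^2}{\sqrt n}\{P(W)+2e_m\}.
\]
Lemma \ref{l:kolm} applies with $\epsilon=\Lambda(e_m+\sqrt{\Delta/n}+1/n)$.

Under (B), let $g$ attain $h_m(f)$. By the triangle inequality, both $d_W(P_{gw},P)$ and $d_W(P_{gw},P_n)$ are at most $\rho=\Lambda(h_m\sqrt\Delta+n^{-1/2})$. So the right side of (\ref{cdf}) is at most $\Lambda(\rho\sqrt\Delta+\rho^2)$. As $h_m$ is bounded, this is at most $\Lambda(h_m\Delta+\sqrt{\Delta/n}+1/n)$.

This proves (\ref{kw}). The other assertions follow from the monotonicity of $\varepsilon_m$, the Borel--Cantelli lemma and Donsker's theorem.\qed

\subsection{Proof of Theorem \ref{t:wilks}}
For $\lambda\in\mathbb R^k$ with $|\lambda|\le L/\sqrt n$, put $w=1+\lambda^\tr\Psi$ and
\[
S_m(\lambda)=\max_{g\in\C_m}\Big\{\int\log g\,dP_n-\int gw+1\Big\},\qquad U(\lambda)=-\int\log w\,dP_n .
\]
Both functions are convex, and $nS_m(0)=\ell(\hat f_m)$. The vector $-\int\Psi\hat f^w=-\int(\Psi/w)\,d\hat P^w$ is a subgradient of $S_m$, and the gradient of $U$ is $-\int(\Psi/w)\,dP_n$.

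These two vectors differ by at most a deterministic $\delta_n=o(n^{-1/2})$, for all such $\lambda$ and all $m\ge m_n$, with probability tending to one. In case (i) this follows from (\ref{smoothw}), because $\Psi/w$ is bounded in $C^2$. In case (ii) it follows from the weighted form of (\ref{kw}) and integration by parts, because $\Psi/w$ has uniformly bounded variation. Integrating along the segment from $0$ to $\lambda$,
\begin{equation}\label{dual}
|S_m(\lambda)-S_m(0)-U(\lambda)|\le\delta_n|\lambda| .
\end{equation}

Let $\bar\Psi=\int\Psi\,dP_n$. By the law of large numbers there is $a>0$ such that, with probability tending to one, $U(\lambda)\ge a|\lambda|^2-|\lambda||\bar\Psi|$ on the ball $|\lambda|\le L/\sqrt n$. So $U$ and $S_m-S_m(0)$ are both positive when $|\lambda|>r_n:=(|\bar\Psi|+\delta_n)/a=O_P(n^{-1/2})$. Their minima over the ball are thus attained at interior points with $|\lambda|\le r_n$.

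Let $\lambda^*$ minimize $S_m$. The maximizers $\hat f^w$ at $\lambda^*$ form a compact convex set. By Danskin's theorem the subdifferential of $S_m$ there consists of the corresponding vectors $-\int\Psi\hat f^w$. Hence some maximizer $g^*$ has $\int\Psi g^*=0$, and then $\int g^*=\int g^*w=1$. Every $g\in\D_m$ with $\int\Psi g=0$ has $\int gw=1$, and so $\ell(g)\le nS_m(\lambda^*)=\ell(g^*)$. Therefore
\[
\LR_m=2n\{S_m(0)-\min S_m\}.
\]
The usual dual form of the empirical likelihood is $\LR_E=-2n\min U$. By (\ref{dual}),
\[
\sup_{m\ge m_n}|\LR_m-\LR_E|\le2n\delta_nr_n=o_P(1).
\]
Finally, $\LR_E$ converges in distribution to $\chi_k^2$ (Owen, 1990).\qed

\subsection{Proof of Theorem \ref{t:sharp}}
(i) For data in $\{0,1\}$ the likelihood depends only on $p_0$ and $p_m$, and it is maximized by $p_m=1-p_0=\bar x$. The constraint is $\sum p_ii/m=\pi_m:=1/3-1/(3m)$. It forces $p_m\le\pi_m$ and $p_0\le1-\pi_m$, and both bounds are attained together. So $\LR_m$ is the binomial likelihood ratio statistic for the value $\pi_m$. Along a subsequence with $\sqrt n/m_n\to a\in(0,\infty]$, it tends to a noncentral chi-square law or to infinity.

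(ii) We have $e_{m_n}(F)\le\|\hat F_{m_n}-F\|_\infty$, and the supremum norm of a Brownian bridge is smaller than any given positive number with positive probability.

For (iii) and (iv), integrate Lemma \ref{l:kernel}(d). On $B(1/2,r)$, every $F_g$ with $g\in\D_m$ is then within $Cre^{-r^2}$ of a polynomial of degree at most $20r^2+1$.

(iii) For $m>n^2$ use $\|\hat F_m-F_n\|_\infty\ge1/(2n)$. For $m\le n^2$ take $r=L$ and $k=\lceil20L^2\rceil+2$. The window has length $b\ge\min(1,L/\sqrt m)$, so $nb\to\infty$. Let $z_0<\cdots<z_k$ be its Chebyshev extreme points, and let $\mathcal AH=\sum_{l=0}^k(-1)^lH(z_l)$ with the two end terms halved. This functional annihilates polynomials of degree less than $k$. Hence
\[
|\mathcal AF_n|\le k\|\hat F_m-F_n\|_\infty+\nu .
\]
Now $\mathcal AF_n$ is the sample mean of the function equal to $(-1)^l/2$ on $(z_{l-1},z_l]$ and to zero elsewhere. Under (A) the variance of this function is at least a constant times $b$. By the Berry--Esseen theorem, $|\mathcal AF_n|\ge L^{-1}\sqrt{b/n}$ with probability tending to one. This proves (iii).

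(iv) Take $r=\log m$, so that the window contains $[1/2-m^{-1/2},1/2+m^{-1/2}]$. By a theorem of S.~N. Bernstein (see Timan, 1963, Chapter 7), the uniform distance on $[-1,1]$ from $x_+^{\alpha+1}$ to the polynomials of degree $k$ is at least a positive constant times $k^{-\alpha-1}$. Rescale, take $k=\lceil20r^2\rceil+1$, and note that $re^{-r^2}$ decays faster than any power of $m$.\qed

\subsection{Proof of Corollary \ref{c:point}}
Here $\Lambda$ may depend on $\alpha$ and on the extension of $f$, as in the statement. Let $g$ be the polynomial (\ref{lorentz}) for that extension. On the event (\ref{vc}), Lemma \ref{l:kernel}(a) gives $d_W(P_g,P_n)\le\rho:=\Lambda(\Delta^{\alpha+1/2}+n^{-1/2})$. By Theorem \ref{t:main}(i) and the Cauchy--Schwarz inequality,
\[
\int_V|\hat f_m-g|\le\Lambda(\rho\sqrt\Delta+\rho^2).
\]
By Lemma \ref{l:kernel}(d) and (\ref{poly}), $\Delta|\hat f_m(t)-g(t)|\le\Lambda\int_V|\hat f_m-g|+\nu$. Divide by $\Delta\ge1/n$ and use (\ref{lorentz}) at $t$.\qed

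\end{document}
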